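# Conditional Smooth Fictitious Play Can Learn Nash Equilibrium in Every Game, but Not with a Common Classification Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct payoff-independent classification rules with finitely many categories under which, in every finite game, conditional smooth fictitious play is almost surely an approximate Nash equilibrium in all but finitely many periods. With countably many categories, play approaches the exact equilibria along a set of periods of density one, and each player also passes countably many no-regret tests against all opponents. It is essential that the players classify differently. With a common rule, a repelling hyperbolic equilibrium can be learned if the real parts of its unstable eigenvalues sum to less than one, and cannot be learned if they sum to more than one.

*Journal of Economic Literature* Classification Numbers: C72, C73, D83.

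Key Words: conditional smooth fictitious play, classification rule, Nash equilibrium, wide range no-regret.

## 1 Introduction

Our aim is to find out whether a simple strategy that passes wide range no-regret tests can also lead its users to Nash equilibrium. In the "conditional smooth fictitious play" of Fudenberg and Levine (1999), a player sorts periods into categories and responds to the empirical frequencies in the current category. Noguchi (2003) shows that, with a suitable classification rule, this strategy matches the one in Lehrer (2003) on any countable family of tests whose active periods are determined by the past.

These guarantees concern one player. When everyone has no regret, they lead only to correlated equilibrium, and ordinary fictitious play cycles in the game of Shapley (1964). The working-paper version of Fudenberg and Levine (1999) observes that cycles can persist when players classify histories alike, and gives an example in which different classifications produce equilibrium. We know of no general theorem on either side.

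A separate line of research obtains Nash equilibrium by other procedures. Kakade and Foster (2008) and Foster and Hart (2018, 2021) let the players respond to a public calibrated forecast, which gives approximate equilibrium in most periods. Procedures based on statistical tests and random search also converge, in some cases almost surely (Foster and Young (2003), Hart and Mas-Colell (2006), Germano and Lugosi (2007), Noguchi (2015)). Leslie and Collins (2003) stabilize Shapley's game by giving the players different learning speeds.

Those procedures can set a forecast, a mixed action or a step size directly. A classification rule can only choose which stored frequency to consult, and the next observation is then added to that same frequency. We shall show that this is enough.

1. There are finite, payoff-independent classification rules under which, almost surely, all forecasts are nearly correct in *every* period from some time on (Theorem 1).
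2. There are countable, payoff-independent rules under which play approaches the set of exact Nash equilibria in density. Each player also passes any prescribed countable family of the tests above against arbitrary opponents (Theorem 2).
3. For a *common* rule there is a threshold (Theorem 3). Let $\Lambda$ be the sum of the positive real parts of the eigenvalues of the smooth fictitious play dynamic at a repelling hyperbolic equilibrium. If $\Lambda<1$, some common rule keeps play near the equilibrium almost all the time. If $\Lambda>1$, play is near it in a vanishing fraction of periods under every common rule, even one designed with knowledge of the payoffs.

In Shapley's game with logit precision $\kappa$, the equilibrium becomes unstable at $\kappa=6$, and the threshold for common rules is $\kappa=9$. In particular, the first result cannot be obtained by classifying periods according to a public calibrated forecast, since that is a common rule.

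Several ideas are borrowed. The fixed point with independent rounding in Theorem 1 comes from Kakade and Foster (2008), and the multiplicative weights from Blum and Mansour (2007) and Cesa-Bianchi et al. (2007). The gradual refinement in Theorem 2 follows Noguchi (2003) and goes back to Ville (1939). Theorem 3 rests on an escape rate that quantifies the nonconvergence results of Pemantle (1990) and Benaïm and Hirsch (1999). Kifer (1981) studies the related exit problem for diffusions.

Section 2 sets up the model, Section 3 contains the results, and Section 4 concludes. Two estimates are proved in the appendices.

## 2 The Model

### 2.1 The repeated game

There are $n\ge2$ players with finite action sets $A_i$ and payoffs $u_i$, extended linearly to distributions. Put $A:=\prod_iA_i$, $X:=\prod_i\Delta(A_i)$ and $\bar u:=\max_{i,a}|u_i(a)|$. For $x\in X$, the product distributions on $A$ and $A_{-i}$ are written $\otimes x$ and $x_{-i}$. The point mass at $a$ is $e_a$.

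We use the $\ell_1$ norm $\|\cdot\|$, summed over players on $X$. Thus $\|\otimes x-\otimes x'\|\le\|x-x'\|$, and likewise for $x_{-i}$.

Actions are observed, and $H$ is the set of finite histories. In period $t$, after history $h_{t-1}$, the mixed action profile is $x_t$ and the realized profile is $a_t$.

### 2.2 No-regret test

A *test* for player $i$ consists of a replacing scheme $g:H\times A_i\to A_i$ and an activeness function $I:H\to\{0,1\}$. Let $\bar I_T:=\sum_{t\le T}I(h_{t-1})$. A strategy *universally passes* $(g,I)$ if, against every joint strategy of the other players, almost surely on the event $\bar I_T\to\infty$,

$$\limsup_{T\to\infty}\frac1{\bar I_T}\sum_{t\le T}I(h_{t-1})\big[u_i(g(h_{t-1},a_{i,t}),a_{-i,t})-u_i(a_t)\big]\le0 .$$

These are the tests with "uncalibrated" activeness functions, which Noguchi (2003, Corollary 1) passes with the unweighted strategy considered here.

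### 2.3 Conditional smooth fictitious play

The smooth best response to $\pi\in\Delta(A_{-i})$ is

$$f_i(\pi):=\arg\max_{\lambda\in\Delta(A_i)}\,[u_i(\lambda,\pi)+v_i(\lambda)].$$

The perturbation $v_i$ is bounded and smooth, has a negative definite Hessian, and is infinitely steep at the boundary. Hence $f_i$ is smooth and completely mixed. When $v_i$ is entropy divided by $\kappa$, we call $f_i$ the *logit response with precision* $\kappa$.

Player $i$ partitions $H$ into *cells*. A partition gives rise to two classification rules in the sense of Fudenberg and Levine.

- In the *plain* rule, each cell $c$ is one category. It is effective when $h_{t-1}\in c$.
- In the *split* rule, each pair $(c,a)$ with $a\in A_i$ is a category. It is effective when $h_{t-1}\in c$ and $a_{i,t}=a$.

Each category $\gamma$ has a prior sample of positive size. Its *belief* $b^\gamma$ is the frequency distribution of that sample together with the opponents' actions in the earlier periods when $\gamma$ was effective.

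In cell $c$, *conditional smooth fictitious play* plays $f_i(b^c)$ under the plain rule. Under the split rule it plays the unique $\lambda$ with

$$\lambda=\sum_{a\in A_i}\lambda[a]\,f_i(b^{(c,a)}). \tag{1}$$

Let $K_T$ be the number of a player's categories that have been effective by time $T$. The standard assumptions are:

**(A1)** $K_T/T\to0$ along every infinite history.

**(A2)** All prior sample sizes are at most some $\bar n<\infty$.

We impose (A2) throughout. For $L\ge1$, the environment is *$L$-regular* if every $f_i$ is $L$-Lipschitz and gives each action probability at least $1/L$, and $\bar n\le L$. Given the perturbations and $\bar n$, one $L$ serves for all games with payoffs in $[-1,1]$.

The *forecast error* $\mathrm{err}_t$ is the largest value of $\|b^\gamma-x_{-i,t}\|$ over all players $i$ and all categories $\gamma$ in $i$'s current cell. Since $x_{i,t}$ is a mixture of responses to these beliefs, player $i$ can gain at most

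$$\sup v_i-\inf v_i+2\bar u\,\mathrm{err}_t \tag{2}$$

by deviating from $x_t$ in the stage game. In an $L$-regular environment we also have $\|x_{i,t}-f_i(x_{-i,t})\|\le L\,\mathrm{err}_t$.

### 2.4 Nash distribution

A *Nash distribution* is a profile $x^*$ with $x_i^*=f_i(x^*_{-i})$ for all $i$. Let $\mathcal B$ be the polytope of belief profiles $b=(b_i)_i$ whose components are the marginals on the sets $A_{-i}$ of a single distribution on $A$. The mean dynamic of ordinary smooth fictitious play on $\mathcal B$ is

$$\dot b=G(b)-b,\qquad G_i(b):=\bigotimes_{j\ne i}f_j(b_j). \tag{3}$$

Its rest points are the profiles $b^*=(x^*_{-i})_i$ of Nash distributions. They lie in the relative interior of $\mathcal B$.

We call $x^*$ *hyperbolic* if the Jacobian of (3) at $b^*$ has no eigenvalue with zero real part. Its *instability* is

$$\Lambda:=\sum_{\operatorname{Re}\mu>0}\operatorname{Re}\mu ,$$

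where $\mu$ runs over these eigenvalues with multiplicity. We call $x^*$ *repelling* if $\Lambda>0$ and no nonconstant solution $b:\mathbb R\to\mathcal B$ of (3) tends to $b^*$ in forward time.

## 3 Implications of Classification for Equilibrium

### 3.1 Learning equilibrium with finitely many categories

**Theorem 1** *Let $L\ge1$ and $0<\varepsilon<1$. There are finite partitions of $H$, one for each player, and a function $N:(0,1)\to\mathbb N$, all depending only on $A$, $L$ and $\varepsilon$, with the following property. In every $L$-regular environment, if all players use conditional smooth fictitious play on their plain or split rules, then*

$$\Pr\big(\#\{t:\mathrm{err}_t>\varepsilon\}>N(p)\big)\le p\qquad\text{for all }p\in(0,1).$$

*In particular, almost surely $\mathrm{err}_t\le\varepsilon$ in all but finitely many periods.*

Each cell will be named after a point of $X$. The rule matches a player's cell with a changing selection of the opponents' cells, so that the observations it receives average out to its name.

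**Proof.** Put $\delta:=\varepsilon/(14nL)$ and $\zeta:=\delta/(48nL)$. Constants $C$ and those implied by $O(\cdot)$ depend only on $A$, $L$ and $\varepsilon$.

**Step 1:** We define the partitions. Take a finite set $Q\subset X$ such that every point of $X$ is at distance less than $\delta$ from $Q$. An *assignment* is a list $\mathbf q=(q^1,\dots,q^n)\in Q^n$ with $\|q^i-q^j\|\le2\delta$ for all $i,j$. We shall choose an assignment after each history. Player $i$'s cell $q$ consists of the histories after which $q^i=q$.

If this cell has been used $m\ge1$ times, let $\hat x_i(q)$ be the frequency distribution of $i$'s own actions in the last $\lceil\sqrt m\rceil$ uses. If it is unused, let $\hat x_i(q)$ be uniform. Write $\hat x(\mathbf q):=(\hat x_j(q^j))_j$.

For each index $k=(i,q,a,\sigma)$ with $q\in Q$, $a\in A_i$ and $\sigma\in\{-1,1\}^{A_{-i}}$, put

$$c_k(\mathbf q):=\mathbf 1\{q^i=q\}\;\hat x_i(q)[a]\;\big(\sigma\cdot(\hat x_{-i}(\mathbf q)-q_{-i})-\delta\big).$$

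Each index has a weight $W_k$, initially one. In every period, choose an assignment minimizing $\sum_kW_kc_k(\mathbf q)$, with ties broken in a fixed order. Then multiply each $W_k$ by $1+\delta c_k(\mathbf q)/9$. This is a deterministic function of the history and makes no use of payoffs.

**Step 2:** The minimum is never positive. Let $\phi_q(z)$ be proportional to $\max\{0,\delta-\|z-q\|\}$, with $\sum_q\phi_q(z)=1$. By Brouwer's theorem, the map

$$z\mapsto\Big(\sum_q\phi_q(z)\,\hat x_i(q)\Big)_i \tag{4}$$

has a fixed point $z\in X$. Draw $q^1,\dots,q^n$ *independently* from $\phi(z)$. The result is always an assignment. By independence, the mean of $\hat x_{-i}(\mathbf q)$ given $q^i$ is $z_{-i}$. Therefore

$$\mathbb E\,c_k=\phi_q(z)\,\hat x_i(q)[a]\,\big(\sigma\cdot(z_{-i}-q_{-i})-\delta\big)\le0$$

for every $k$, which proves the claim.

It follows that $\sum_kW_k$ never increases, so $\log W_k\le C$. We have $|c_k|\le3\hat x_i(q)[a]$, and $\log(1+y)\ge y-y^2$ for $|y|\le1/3$. Write $\hat x_t$ for $\hat x(\mathbf q)$ in period $t$. Over the first $m$ uses of $i$'s cell $q$, we obtain $\sum_t c_k\le C+\delta\sum_t\hat x_{i,t}[a]$. Maximizing over $\sigma$ gives

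$$\Big\|\sum_t\hat x_{i,t}[a]\,(\hat x_{-i,t}-q_{-i})\Big\|\le2\delta\sum_t\hat x_{i,t}[a]+C. \tag{5}$$

**Step 3:** We pass from the estimates to the beliefs. Let $\mathcal E$ be the following event. For every cell and every $m\ge N_0$ such that the cell is used at least $m$ times, the average of $e_{a_t}-\otimes x_t$ has norm at most $\zeta$, both over its first $m$ uses and over the last $\lceil\sqrt m\rceil$ of those uses.

The cell in use is determined by the past, so these terms are martingale differences. Azuma's inequality gives

$$\Pr(\mathcal E^c)\le C\sum_{m\ge N_0}e^{-\sqrt m/C}.$$

Choose $N_0$ so that this is at most $p$, and assume $\mathcal E$. The numbers $N_1,N_2,N_3$ below depend only on $N_0$, $A$, $L$ and $\varepsilon$.

Every action always has probability at least $1/L$. So after $m\ge N_0$ uses of a cell, each own action has occurred in it at least $m/(2L)$ times. One more use then moves its beliefs by $O(1/m)$.

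Its mixed action also moves by $O(1/m)$. For the split rule, this holds because the matrix in (1) contracts zero-sum vectors by the factor $1-1/L$, so that $\lambda$ is an $L$-Lipschitz function of the columns.

Hence, once a cell has been used $m\ge N_1$ times, its estimate is within $\zeta+O(m^{-1/2})\le2\zeta$ of its mixed action. Thus $\|\hat x_t-x_t\|\le2n\zeta$ in all but at most $n|Q|N_1$ periods.

Let $P$ and $\hat P$ be the averages of $e_{a_t}$ and $\otimes\hat x_t$ over the first $m$ uses of $i$'s cell $q$. For large $m$ we have $\|P-\hat P\|\le3n\zeta$. Writing $P(a)$ for the frequency of the own action $a$, we get from (5)

$$\|P(a,\cdot)-P(a)\,q_{-i}\|\le2\delta P(a)+12n\zeta+C/m .$$

Now $P(a)\ge1/(2L)$ and $24nL\zeta=\delta/2$, and the priors contribute $O(1/m)$. So there is $N_2$ such that, for $m\ge N_2$:

(i) every belief in the cell is within $3\delta$ of $q_{-i}$;

(ii) the average of $x_{-i,t}$ over its first $m$ uses is within $3\delta$ of $q_{-i}$.

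**Step 4:** Call a period *mature* if all $n$ cells in use have already been used $N_2$ times. At most $n|Q|N_2$ periods are not mature. In a mature period, (i) and $\|q^i-q^j\|\le2\delta$ imply

$$\|x_{j,t}-f_j(q^i_{-j})\|\le5L\delta\qquad\text{for all }i,j. \tag{6}$$

Suppose $i$'s cell $q$ has been used at least $N_3:=\lceil2n|Q|N_2/\delta\rceil$ times. Average (6) over those uses and apply (ii). The periods that are not mature contribute at most $\delta$, so

$$\|q_j-f_j(q_{-j})\|\le(4+5L)\delta\qquad\text{for }j\ne i.$$

Consider a period in which all cells in use have already been used $N_3$ times. The last inequality and (6) give $\|x_{j,t}-q^i_j\|\le14L\delta$ for $j\neq i$. By (i),

$$\mathrm{err}_t\le3\delta+14(n-1)L\delta\le\varepsilon .$$

The theorem follows with $N(p):=n|Q|N_3$. ■

### 3.2 Learning exact equilibrium while passing infinitely many tests

We now use logit responses and let the precision depend on the cell.

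**Theorem 2** *Give each player a countable family of tests. There are split classification rules satisfying (A1), and a logit precision for each cell, such that the following hold for all payoffs and all bounded priors.*

*(a) Each player's conditional smooth fictitious play universally passes all of that player's tests.*

*(b) Suppose all players use these strategies. Let $I$ be the constant $1$ or the activeness function of any of the tests, and let $\varepsilon>0$. Almost surely on $\bar I_T\to\infty$, in all but $o(\bar I_T)$ of the $I$-active periods up to $T$, we have $\mathrm{err}_t\le\varepsilon$ and $x_t$ is within $\varepsilon$ of a Nash equilibrium of the unperturbed game.*

**Proof.** List all players' tests as $(g_k,I_k)$, $k=1,2,\dots$, including one with $I_k\equiv1$.

**Step 1:** Let $\mathcal D_\ell$ be the finite partition of $H$ generated by the values of $I_k(h)$ and $g_k(h,\cdot)$ for $k\le\ell$. A *block of level* $\ell$ is a pair $(\ell,\beta)$ with $\beta\in\mathcal D_\ell$. It can hold $T_\ell$ periods, where $T_\ell$ is specified below. The period following $h$ is placed in the block of lowest level that has $h\in\beta$ and is not yet full.

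Each block has its own cells. In a block of level $\ell$, use precision $\ell$ and apply the construction of Theorem 1 to the subsequence of that block's periods, with parameters

$$L_\ell:=|A|e^{2\ell^2},\qquad \varepsilon_\ell:=1/(\ell+1).$$

When $\ell\ge\max\{\bar u,\bar n\}$, the environment in the block is $L_\ell$-regular. Only finitely many periods have level below any given bound.

**Step 2:** We choose the capacities. Let $N_\ell$ be the bound in Theorem 1 for level $\ell$ and $p=2^{-\ell}/|\mathcal D_\ell|$. Let $s_\ell$ bound the number of a player's categories in one block of that level. Let $C_\ell\ge1$ be the constant of Lemma A in Appendix A. Put

$$B_\ell:=\sum_{j\le\ell}|\mathcal D_j|\,(N_j+s_jC_j),\qquad T_\ell:=\lceil\ell B_{\ell+1}\rceil .$$

Fix $k$, write $I=I_k$, and take a history with $\bar I_T\to\infty$. Let $\ell(T)$ be the highest level of an active period up to $T$. Then $\ell(T)\to\infty$.

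Suppose $\ell(T)>k$. When an active period was placed at level $\ell(T)$, the block one level below that contains its history was full. All periods in that block are active, since $I$ is constant on it. Hence $\bar I_T\ge T_{\ell(T)-1}$, and

$$B_{\ell(T)}\le\frac{\bar I_T}{\ell(T)-1}=o(\bar I_T). \tag{7}$$

Taking $I\equiv1$ gives (A1).

**Step 3:** We prove (a). Let $\lambda_t$ be the smooth best response to the belief of player $i$'s effective category in period $t$. The regret in that period equals

$$\big[u_i(g_k(h_{t-1},a_{i,t}),a_{-i,t})-u_i(\lambda_t,a_{-i,t})\big]+\big[u_i(\lambda_t,a_{-i,t})-u_i(a_t)\big].$$

Given the past, $a_{i,t}$ and $a_{-i,t}$ are independent. By (1), the second bracket is a bounded martingale difference. Activeness is determined by the past, so the sum of these brackets over active periods is almost surely $o(\bar I_T)$.

Fix $r\ge\max\{k,\bar u,\bar n\}$. Both $I$ and $g_k$ are constant on each category of level at least $r$. Applying Lemma A to each active category of such a level, we bound the sum of the first brackets over active periods by

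$$O(1)+\frac{1+\log|A|}{r}\,\bar I_T+B_{\ell(T)}.$$

Now use (7) and let $r\to\infty$.

**Step 4:** We prove (b). Generate the actions in each block from a separate sequence of independent random numbers. Play in a block is then an initial segment of the process in Theorem 1. By the Borel–Cantelli lemma, all but finitely many blocks contain at most $N_\ell$ periods with $\mathrm{err}_t>\varepsilon_\ell$, where $\ell$ is the block's level. By (7), only $o(\bar I_T)$ active periods are of this kind.

In any other period of level $\ell$, (2) shows that $x_t$ is a $(\log|A|+2\bar u)/\ell$-equilibrium. The level tends to infinity with $t$. By compactness of $X$, the distance from these profiles to the set of Nash equilibria tends to zero. ■

### 3.3 The threshold for a common rule

We return to fixed perturbations and plain rules, and write $b_t$ for the profile of beliefs in use in period $t$. A rule is *common* if all players use the same partition.

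**Theorem 3** *Fix a game and the perturbations. Let $x^*$ be a hyperbolic Nash distribution with instability $\Lambda$, and let $U$ be a neighborhood of $b^*$. In (a) and (b), take uniform priors of size one.*

*(a) Whatever $\Lambda$ is, there is a profile of rules satisfying (A1) under which, almost surely, $b_t\in U$ for all large $t$.*

*(b) If $\Lambda<1$, there is a common rule satisfying (A1) under which, almost surely, $\{t:b_t\in U\}$ has density one.*

*(c) Suppose $\Lambda>1$ and $x^*$ is repelling, and fix $\bar n$. There is a neighborhood $U_0$ of $b^*$ such that, under every common rule satisfying (A1) and (A2), almost surely $\{t:b_t\in U_0\}$ has density zero.*

Under a common rule, each cell runs its own copy of ordinary smooth fictitious play. The rule can only decide which copy to advance. The question is therefore how long one copy can stay near $b^*$.

Let $D_m\in\mathcal B$ be the profile of empirical distributions, without priors, after $m$ periods of ordinary smooth fictitious play. The beliefs differ from $D_m$ by $O(1/m)$.

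**Proposition 1** *Let $x^*$ be hyperbolic and $\eta>0$. The following hold uniformly over priors of size at most $\bar n$.*

*(i) For every neighborhood $U$ of $b^*$ there are $m_0$ and $c>0$ such that, for $m\ge m_0$,*
$$\Pr(D_t\in U\text{ for all }m_0\le t\le m)\ge c\,m^{-\Lambda-\eta}.$$

*(ii) If $x^*$ is repelling, there are a neighborhood $U_1$ of $b^*$ and $C<\infty$ such that, for all $m$,*
$$\Pr(D_t\in U_1\text{ for some }t\ge m)\le C\,m^{-\Lambda+\eta}.$$

**Proof.** See Appendix B. ■

**Proof of Theorem 3.**

**Step 1:** We prove (a). Choose $L$ so that the environment is $L$-regular, and put $F(x):=(f_i(x_{-i}))_i$. The maps $F$ and $G$ are compositions of the same two maps in opposite orders. Their derivatives at the equilibrium thus have the same nonzero eigenvalues, so $\mathrm{Id}-DF(x^*)$ is invertible.

Fix a small $\rho>0$. For small $\delta$, every continuous $\tilde F:X\to X$ within $5nL\delta$ of $F$ has a fixed point within $\rho$ of $x^*$. Indeed,

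$$z\mapsto z+(\mathrm{Id}-DF(x^*))^{-1}(\tilde F(z)-z)$$

maps that ball into itself. Take the grid $Q$ of Theorem 1 for this $\delta$.

The rule runs successive trials, each with new cells indexed by $Q$. Trial $j$ begins by letting all players use cell $q$ for $M_j$ periods, for each $q$ in turn. The trial continues only if every cell's belief is then within $\delta$ of the corresponding $q_{-i}$. For large $M_j$ this has probability at least $\theta^{M_j}$, where $\theta:=L^{-n|Q|}$.

If the trial continues, apply the rule of Theorem 1 with two changes. Replace the estimates by the true mixed actions, and allow only assignments whose components are within $\rho+\delta$ of $x^*$. End the trial when some belief is more than $4\delta$ from its $q_{-i}$.

Until then, the map (4) is within $5nL\delta$ of $F$. It has a fixed point within $\rho$ of $x^*$, so (5) still holds. Sum (5) over $a$. After $m$ further uses, a cell's belief is within

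$$2\delta+\frac{C+\|S_m\|}{M_j+m}$$

of $q_{-i}$, where $S_m$ is a martingale with bounded increments. By Azuma's inequality, for large $M_j$ the probability that this stays below $4\delta$ for all $m$ and all cells is at least $1/2$.

Take all $M_j$ large, and let $M_j\to\infty$ so slowly that $\sum_j\theta^{M_j}=\infty$. Then (A1) holds, and almost surely some trial never ends. After its initial phase, each player's belief in use is within $\rho+5\delta$ of $x^*_{-i}$. This proves (a).

**Step 2:** We prove (b). Take a neighborhood $U'$ of $b^*$ such that, for large $m$, $D_m\in U'$ implies that the beliefs lie in $U$. Apply Proposition 1(i) to $U'$, with $\Lambda+\eta<1$.

The rule uses one cell at a time. It abandons the $j$th cell at the first sample size $m\ge m_0+\log j$ for which that cell's $D_m$ is outside $U'$. This rule satisfies (A1). The $j$th cell contributes $O(1+\log j)$ periods with $b_t\notin U$, so we are done if some cell is never abandoned.

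The lifetimes $\tau_j$ are independent, with $\Pr(\tau_j>m)\ge cm^{-\Lambda-\eta}$. Choose $\beta$ with $1<\beta<1/(\Lambda+\eta)$. For large $k$,

$$\Pr\Big(\max_{j\le k}\tau_j\le k^\beta\Big)\le\exp\big(-c\,k^{1-\beta(\Lambda+\eta)}\big),$$

which is summable. So almost surely, for large $k$, the first $k$ cells last more than $k^\beta$ periods. The first $k+1$ cells contain only $O(k\log k)$ periods with $b_t\notin U$. This proves (b).

**Step 3:** We prove (c). Apply Proposition 1(ii) with $\Lambda-\eta>1$. Take $U_0$ so small that, for large $m$, beliefs in $U_0$ imply $D_m\in U_1$.

Generate play in the $j$th cell to be opened from the $j$th of a family of independent sequences of random numbers. This defines an infinite run for that cell, whether or not the rule uses all of it. The identity of the cell, and hence its priors, depend only on the first $j-1$ sequences.

Let $V_j$ be the number of times in this infinite run that the beliefs lie in $U_0$. Put $V_j=0$ if no $j$th cell is opened. Conditionally on the first $j-1$ sequences,

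$$\Pr(V_j>m)\le Cm^{-\Lambda+\eta}.$$

So $(V_j)$ is stochastically dominated by an i.i.d. sequence with finite mean, and $\sum_{j\le k}V_j=O(k)$ almost surely. By (A1),

$$\#\{t\le T:b_t\in U_0\}\le\sum_{j\le K_T}V_j=o(T).\qquad\blacksquare$$

In *Shapley's game*, $A_1=A_2=\mathbb Z/3\mathbb Z$. Player $i$ receives $1$ if $a_i=a_{-i}+1$, and $0$ otherwise. The unique Nash equilibrium is uniform play.

**Corollary 1** *Consider Shapley's game with logit precision $\kappa>6$, and plain rules satisfying (A1) and (A2).*

*(a) For every $\varepsilon>0$, finite rules from Theorem 1 almost surely keep $x_t$ within $\varepsilon$ of the equilibrium from some time on.*

*(b) If $\kappa<9$, then for every $\varepsilon>0$ some common rule almost surely does so on a set of periods of density one.*

*(c) If $\kappa>9$, there is $\varepsilon>0$ such that under every common rule, almost surely, $x_t$ is within $\varepsilon$ of the equilibrium only on a set of periods of density zero.*

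**Proof.** Both players have the response $f(b)[a]\propto e^{\kappa b[a-1]}$. If $x_1=f(x_2)$ and $x_2=f(x_1)$, then the set of most likely actions under $x_1$ is invariant under a shift by two. So uniform play is the only Nash distribution, and (a) follows from Theorem 1 by compactness.

On the diagonal $b_1=b_2$, the Jacobian of (3) has eigenvalues $-1+\frac\kappa3e^{\pm2\pi i/3}$, with real part $-1-\kappa/6$. The other two are $-1-\frac\kappa3e^{\pm2\pi i/3}$, with real part $-1+\kappa/6$. Hence

$$\Lambda=\kappa/3-2 .$$

We check that the equilibrium is repelling. The diagonal is invariant, and near $b^*$ it coincides with the two-dimensional stable manifold. By uniqueness of solutions, any solution tending to $b^*$ lies in the diagonal at all times.

On the diagonal, $\dot b=f(b)-b$. We use the Lyapunov function $V(b):=\kappa^{-1}\mathrm{KL}(b\,\|\,f(b))$, where KL is relative entropy (cf. Hofbauer (2000)). Since $\sum_a\dot b[a]\,\dot b[a-1]=-\frac12\|\dot b\|_2^2$, differentiation gives

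$$\dot V=-\tfrac12\|\dot b\|_2^2-\kappa^{-1}\big[\mathrm{KL}(b\,\|\,f(b))+\mathrm{KL}(f(b)\,\|\,b)\big]\le-V .$$

As $V$ is bounded, it vanishes along any solution defined for all real times. Such a solution is constant, so the equilibrium is repelling.

Finally, $f$ is continuous and injective on the simplex. So play is near uniform exactly when beliefs are, and Theorem 3 gives (b) and (c). ■

## 4 Conclusion

Classification alone can bring smooth fictitious play to equilibrium in every finite game, and it can do so while preserving wide range no-regret. In general the players must classify differently. In Shapley's game with precise responses, no refinement of a shared partition removes the cycle, while finitely many suitably mismatched cells do.

The results have limits. The rules are designed jointly, like the public forecast in calibrated learning, and their size is exponential in the number of actions. Theorems 1 and 2 give convergence to a set of equilibria, not to one point. Theorem 3 concerns plain rules and fixed perturbations. For common rules it leaves open the case $\Lambda=1$, and the case of an equilibrium that has $\Lambda>1$ but is not repelling.

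## Appendix A

The following is a form of the standard regret bound for smooth fictitious play (Fudenberg and Levine (1999)).

**Lemma A** *Suppose the logit precision is $\ell$ and $\max\{\bar u,\bar n\}\le\ell$. Let $y_1,y_2,\dots$ be the observations in one category, and let $b_s$ be its belief after $s$ observations. There is $C_\ell\ge1$, depending only on $\ell$ and $A$, such that for all $m$ and $a\in A_i$,*

$$\sum_{s\le m}\big[u_i(a,y_s)-u_i(f_i(b_{s-1}),y_s)\big]\le\frac{1+\log|A|}{\ell}\,m+C_\ell .$$

**Proof.** Let $n_0$ be the prior size, and put $\Psi_s:=(n_0+s)\max_\lambda[u_i(\lambda,b_s)+v_i(\lambda)]$. We have $0\le v_i\le\log|A|/\ell$. Evaluating both maxima at $f_i(b_s)$ gives

$$\Psi_s-\Psi_{s-1}\le u_i(f_i(b_s),y_s)+\log|A|/\ell .$$

Also $\Psi_m\ge\sum_{s\le m}u_i(a,y_s)-\ell^2$ and $\Psi_0\le\ell^2+\log|A|$.

Since $\|b_s-b_{s-1}\|\le2/s$, replacing $f_i(b_s)$ by $f_i(b_{s-1})$ costs at most $2\ell L_\ell(1+\log m)$ in total. This is at most $m/\ell$ plus a constant depending only on $\ell$ and $A$. ■

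## Appendix B

We prove Proposition 1. The idea is to follow the probability of a thin tube, whose width is the size of the sampling noise. When the sample size is multiplied by $K$, the flow expands volume across the tube by $K^\Lambda$. All other losses are bounded independently of $K$.

Translate $b^*$ to the origin, and let $E$ be the linear space spanned by $\mathcal B$. Let $J$ be the Jacobian of (3) at the origin, and let $E=E^u\oplus E^s$ be its unstable and stable splitting. Put $d:=\dim E^u$.

Choose Euclidean norms on $E^u$ and $E^s$, and $\alpha>0$, so that $e^{-tJ}$ on $E^u$ and $e^{tJ}$ on $E^s$ have norm at most $e^{-\alpha t}$ for $t\ge0$. Write $|y|:=\max\{|y^u|,|y^s|\}$. Let $B_r$ be the closed ball of radius $r$, and let $\varphi_t$ be the flow of (3).

**Proof of Proposition 1.**

**Step 1:** We estimate the noise. The process satisfies

$$D_{m+1}-D_m=\frac{G(D_m)-D_m+\xi_{m+1}+O(1/m)}{m+1},$$

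where the $\xi_m$ are bounded martingale differences. As $m\to\infty$ and $D_m\to0$, their conditional covariance tends to a matrix $\Sigma$. This matrix is positive definite on $E$, because $x^*$ is completely mixed.

Fix an integer $K\ge2$. The maximal form of Azuma's inequality and Gronwall's inequality give, for all $m$ and $\lambda>0$,

$$\Pr\Big(\max_{m\le t\le Km}|D_t-\varphi_{\log(t/m)}(D_m)|>\frac\lambda{\sqrt m}\ \Big|\ h_m\Big)\le C_Ke^{-\lambda^2/C_K}. \tag{B1}$$

Put $\chi:=\sqrt m\,(D_{Km}-\varphi_{\log K}(D_m))$. Linearize the recursion and use (B1) to bound the remainder. As $m\to\infty$ and $D_m\to0$,

$$\chi=\sqrt m\sum_{t=m+1}^{Km}(Km/t)^J\,\frac{\xi_t}{t}+o_P(1).$$

By the martingale central limit theorem, the conditional law of $K^{-J}\chi^u$ converges, along every such sequence of histories, to that of a centered Gaussian vector $Z_K$. Its covariance is

$$\int_1^Kt^{-2}\,t^{-J}\,\Sigma^u\,(t^{-J})^{\top}dt,$$

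where $\Sigma^u$ is the covariance of the $E^u$ component. It lies between the values at $K=2$ and $K=\infty$, which are finite and positive definite.

Put $\omega:=K^{-\Lambda-d/2}$ and, for $w\in E^u$,

$$p(w):=\Pr\big(|K^J(w+Z_K)|\le K^{-1/2}\big).$$

This is the Gaussian measure of an ellipsoid inside the unit ball around $-w$. Its volume is a fixed multiple of $\omega$, because $K^J$ has determinant $K^\Lambda$ on $E^u$. So there are $c_0,C_0>0$, *independent of $K$*, with

$$p(w)\le C_0\,\omega\,(1+|w|)^{-d-1}\ \text{ for all }w,\qquad p(w)\ge c_0\,\omega\ \text{ for }|w|\le1. \tag{B2}$$

**Step 2:** We define the tubes. Let $\iota,\vartheta\in(0,1/4]$. A *leaf* is an $\iota$-Lipschitz map $\psi:E^s\to E^u$. Put

$$o_\psi(y):=y^u-\psi(y^s),\qquad\mathcal T_m(\psi):=\{y:|o_\psi(y)|\le m^{-1/2}\}.$$

For small $r$, the map $\varphi_{\log K}$ agrees on $B_r$ with a map $\Phi=K^J+R$ defined on all of $E$, where $R(0)=0$ and $R$ is $\vartheta$-Lipschitz. To obtain $R$, compose the nonlinear part with the radial retraction onto $B_r$.

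Given a leaf $\psi$ and $y^s\in E^s$, the equation $o_\psi(\Phi(y))=0$ reads

$$y^u=K^{-J}\big[\psi(K^Jy^s+R(y)^s)-R(y)^u\big].$$

The right side is a contraction in $y^u$. Its fixed point $\psi^-(y^s)$ has Lipschitz constant at most $K^{-\alpha}(\iota+2\vartheta)/(1-2\vartheta)$. So $\psi^-$ is a leaf when $\vartheta$ is small.

Comparing $y$ with $(\psi^-(y^s),y^s)$ gives

$$|o_\psi(\Phi(y))-K^Jo_{\psi^-}(y)|\le2\vartheta\,|o_{\psi^-}(y)|. \tag{B3}$$

At $y=0$ this yields $|\psi^-(0)|\le|\psi(0)|$ for small $\vartheta$.

Condition on a history with $D_m\in B_r$. Put $w:=\sqrt m\,o_{\psi^-}(D_m)$, and let $\pi$ be the conditional probability that $D_{Km}\in\mathcal T_{Km}(\psi)$. By (B3),

$$\big|\sqrt m\,o_\psi(D_{Km})-K^Jw-\chi^u\big|\le2\vartheta|w|+\iota|\chi| .$$

Reaching the tube therefore requires $|\chi|\ge|w|/4-1/2$. By (B1), there is $w_K\ge1$, independent of $\iota,\vartheta,r$ and $m$, such that $\pi\le\omega(1+|w|)^{-d-1}$ whenever $|w|\ge w_K$.

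On $|w|\le w_K$, Step 1 shows that $\pi-p(w)\to0$ uniformly as $\iota,\vartheta,r\to0$ and $m\to\infty$. Fix $\iota$, $\vartheta$, $r$ and $m_0$ in that order, with $r$ as small as we wish. By (B2) we can arrange that, for $m\ge m_0$,

$$\pi\le(C_0+1)\,\omega\,(1+|w|)^{-d-1}\ \text{ for all }w,\qquad\pi\ge c_0\,\omega/2\ \text{ for }|w|\le1. \tag{B4}$$

**Step 3:** We prove (i). Take $\vartheta<1-K^{-\alpha}$. Take $r$ so small that the flow from $B_r$ stays in the interior of $U$ up to time $\log K$.

Put $m_k:=m_0K^k$. Let $S_k$ be the event that $D_t\in U$ for all $m_0\le t\le m_k$ and $D_{m_k}\in B_r$. Define

$$\underline p_k:=\inf\big\{\Pr(S_k,\ D_{m_k}\in\mathcal T_{m_k}(\psi)):\ \psi\text{ a leaf},\ |\psi(0)|\le r/2\big\}.$$

On $B_r$ we have $|\Phi(y)^s|\le(K^{-\alpha}+\vartheta)r<r$. So by (B1), for large $m_0$ and given any history in $S_k$, the probability of leaving $U$ by time $m_{k+1}$, or of ending with $|D^s_{m_{k+1}}|>r$, is at most $c_0\omega/4$.

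A point of one of these tubes with $|y^s|\le r$ has $|y^u|\le3r/4+m_0^{-1/2}\le r$. Since $|\psi^-(0)|\le|\psi(0)|$, (B4) gives

$$\underline p_{k+1}\ge(c_0\omega/4)\,\underline p_k .$$

Moreover $\underline p_0>0$ for large $m_0$. Indeed, some possible value of $D_{m_0}$ is within $O(1/m_0)$ of $(\psi(0),0)$, and the probabilities of the possible values have a positive lower bound.

Constant leaves supply at least $c\,m_k^{d/2}$ disjoint tubes. Hence $\Pr(S_k)\ge c\,(c_0K^{-\Lambda}/4)^k$. Choosing $K$ at the outset with $c_0/4\ge K^{-\eta}$ proves (i).

**Step 4:** We bound the probability of staying in $B_r$. Take any $s\ge m_0$. Now put $m_k:=sK^k$, and let $S_k$ be the event that $D_{m_j}\in B_r$ for all $0\le j\le k$. Define

$$\bar p_k:=\sup_\psi\Pr(S_k,\ D_{m_k}\in\mathcal T_{m_k}(\psi)),$$

where the supremum is over all leaves.

Cover $E^u$ by unit balls centered on a lattice. The event that $w$ lies in one of these balls is the event that $D_{m_k}$ lies in the tube of a translate of $\psi^-$. Summing (B4) over the balls gives $\bar p_{k+1}\le C_1\omega\,\bar p_k$, with $C_1$ independent of $K$.

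The ball $B_r$ is covered by $O(m_k^{d/2})$ tubes. So $\Pr(S_k)\le Cs^{d/2}(C_1K^{-\Lambda})^k$. Choosing $K$ with $C_1\le K^\eta$, we obtain

$$\Pr(D_t\in B_r\text{ for all }s\le t\le m)\le C\,s^{d/2}(m/s)^{-\Lambda+\eta}. \tag{B5}$$

**Step 5:** Suppose $x^*$ is repelling. We show that solutions near the origin have been near it in the past. Call a solution $y:\mathbb R\to\mathcal B$ *complete*.

By the stable and unstable manifold theorems, there are $r_0$ and $C_2$ with two properties. A solution that stays in $B_{r_0}$ at all positive times tends to $0$. A solution that stays there at all negative times satisfies

$$|y(-\tau)|\le C_2e^{-\alpha\tau/2}|y(0)|\qquad(\tau\ge0). \tag{B6}$$

Every complete solution with $y(0)$ close enough to $0$ stays in $B_{r_0}$ at all negative times. If not, take complete solutions with $y_j(0)\to0$, and let $-\tau_j$ be the last negative time at which $|y_j|=r_0$. Then $\tau_j\to\infty$. A limit of $y_j(\cdot-\tau_j)$ is a nonconstant complete solution that stays in $B_{r_0}$ at all positive times. It tends to $0$, which is impossible because $x^*$ is repelling.

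Take $\rho$ so small that $(2C_2+1)\rho\le r$ and (B6) holds for all complete solutions with $|y(0)|\le2\rho$. Take an integer $K'\ge2$ with $2C_2(K')^{-\alpha/2}\le1/4$. By compactness, there is an integer $K''\ge2K'$ such that every solution in $\mathcal B$ on $[-\log K'',0]$ with $|y(0)|\le2\rho$ satisfies

$$|y(-\tau)|\le2C_2\rho\,e^{-\alpha\tau/2}+\rho/4\qquad(0\le\tau\le\log(2K')). \tag{B7}$$

Otherwise a limit of longer and longer solutions would be a complete solution violating (B6).

**Step 6:** We prove (ii) with $U_1=B_\rho$. Apply (B1) with $2K''$ in place of $K$. Outside an event of probability $O(e^{-cs})$, the following holds for every $s'\ge s$: during $[s',2K''s']$, the process stays within $\rho/2$ of the flow started at $D_{s'}$.

Assume this, and suppose that $|D_t|\le\rho$ for some $t\ge K''s$. Apply (B7) to the flow started at time $s'=\lfloor t/K''\rfloor$. With $t':=\lfloor t/K'\rfloor$, we find that the process is in $B_r$ throughout $[t',t]$, and that

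$$|D_{t'}|\le\rho/4+\rho/4+\rho/2=\rho .$$

Repeating the argument from $t'$ shows that the process is in $B_r$ throughout $[K''s,t]$.

We may assume $\eta<1$. Take $s=\lceil m^\eta\rceil$. For large $m$, (B5) gives

$$\Pr(D_t\in B_\rho\text{ for some }t\ge m)\le C\,m^{\eta d/2+(1-\eta)(-\Lambda+\eta)}+O(e^{-cm^\eta}).$$

The exponent tends to $-\Lambda$ as $\eta\to0$, which proves (ii). ■
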